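# A closed-form stabilizability test for single-input plants over Markov channels with renewal deliveries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean square stabilization of a linear plant whose control packets cross a finite-state Markov channel, the state of which is observed with a delay of one step. For single-input plants of any order, and channels that regenerate at each delivery, we give a necessary and sufficient test without decision variables. Apart from elementary spectral conditions, it asks that one linear equation have a positive definite solution. For two-state Markov losses this yields the best possible bounds in terms of the Mahler measure. For monotone fading channels, which need not regenerate, we give a sufficient condition with the best possible constant. If either the single-input or the regeneration assumption is dropped, no exact test by polynomial sign conditions of polynomially bounded degree exists. We also show that the matrix inequalities of Zacchia Lun and D'Innocenzo are not sufficient as stated, and replace them by exact convex ones.

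## I. INTRODUCTION

Fading makes the packet losses of a wireless control loop arrive in bursts. The average loss rate then no longer determines which plants can be stabilized.

For independent losses of probability $\varepsilon$, a stabilizable single-input plant is mean square stabilizable exactly when $\varepsilon M^2<1$, where $M$ is the product of the moduli of its unstable eigenvalues [2], [3]. Correlated losses lead to Markov jump linear systems [4], whose optimal regulators were derived in [5], [6]. Zacchia Lun and D'Innocenzo [1, Thm. 2] proposed bilinear matrix inequalities as a characterization of stabilizability under delayed channel observations. Later work treats output feedback [7] and dropout compensation, with a spectral test for a *given* gain [8]. For two-state losses, separate necessary and sufficient analytic bounds appear in the consensus setting of [9]. An exact formula is known for remote estimation with a smart sensor [10], where only the spectral radius of the plant matters. For the model of [1] with several unstable modes, we know of no earlier exact closed form, even for one input and two-state losses.

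Our main result, Theorem 1, supplies one for every single-input plant and every renewal channel, together with an explicit mode-independent gain. Its proof rests on a transposition symmetry that turns a solution of the Riccati equation into a solution of a linear equation. Theorem 2 determines how much of the condition $\varepsilon M^2<1$ survives under two-state losses. Theorem 3 treats monotone fading channels, and Theorem 4 shows that both hypotheses of Theorem 1 are needed for a test of its kind. Section V gives a counterexample to the sufficiency part of [1, Thm. 2]. We therefore start from a convex replacement, Proposition 1, whose proof uses standard arguments.

**Notation and preliminaries.** Matrices are complex. The superscripts $*$, $\top$ and $\dagger$ denote the adjoint, transpose and pseudoinverse, and $\rho$ is the spectral radius. The Mahler measure of $A$ is $M=\prod_i\max(1,|\lambda_i(A)|)$. We call $(A,B)$ a *stabilizable pair* if $\ell B\ne0$ for every left eigenvector $\ell$ of $A$ whose eigenvalue has modulus at least one.

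We use two standard facts. A real subspace of tuples of Hermitian matrices that contains no positive definite tuple is orthogonal to a nonzero positive semidefinite tuple. A linear map that preserves the positive semidefinite cone has an eigenvector in that cone whose eigenvalue is its spectral radius.

## II. COMMUNICATION CHANNEL MODEL

The channel state $\theta_k$ is an ergodic Markov chain on $\{1,\dots,N\}$ with transition matrix $P=[p_{ij}]$. Given $\theta_k=j$, the packet is delivered ($\nu_k=1$) with probability $\hat\nu_j$ and lost ($\nu_k=0$) otherwise, independently of everything else. Put

$$P_1=[p^1_{ij}]=[p_{ij}\hat\nu_j],\qquad P_0=[p^0_{ij}]=P-P_1 .$$

We assume $P_1\neq0$, so that $\rho(P_0)<1$.

**Renewal channels.** We call the channel a *renewal channel* if $P_1$ has rank one. Write $P_1=\alpha\beta$, with $\alpha$ a nonnegative column and $\beta$ a probability row. At each delivery the channel state has law $\beta$, whatever the past. The times between deliveries are thus independent, with law $f_t=\beta P_0^{t-1}\alpha$, $t\ge1$. By the matrix determinant lemma,

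$$F(z)\triangleq\sum_{t\ge1}f_tz^t=1-\frac{\det(I-zP)}{\det(I-zP_0)},\qquad |z|\rho(P_0)<1. \tag{1}$$

Every channel with just one state in which delivery is possible is a renewal channel, however many states describe its bursts.

The simplest case is *two-state Markov loss*, where $\nu_k$ is itself a Markov chain with failure probability $p$ and recovery probability $q$, both in $(0,1)$. Put

$$\mu=1-p-q,\qquad \varepsilon=\frac p{p+q},\qquad \varepsilon_m=\varepsilon+(1-\varepsilon)\mu^m .$$

Then $\varepsilon$ is the average loss rate, $\varepsilon_m=\Pr(\nu_{k+m}=0\mid\nu_k=0)$, and

$$\frac1{F(z)-1}=\frac{1-\varepsilon_1z}{(z-1)(1-\mu z)}=\frac{1-\varepsilon}{z-1}-\frac{\varepsilon}{1-\mu z}. \tag{2}$$

**Monotone channels.** We call the channel *monotone* if $\hat\nu_1\ge\dots\ge\hat\nu_N$, all $2\times2$ minors of $P$ are nonnegative, and $p_{i,i+1}>0$ for $i<N$. The Gilbert channel of [1] can deliver in both of its states and is generally not a renewal channel. It is monotone when $p_{11}+p_{22}\ge1$.

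## III. CONTROL SCHEMES

The plant is

$$x_{k+1}=Ax_k+\nu_kBu_k,\qquad x_k\in\mathbb C^n. \tag{3}$$

A *causal controller* computes $u_k$ from $x_0,\dots,x_k$, from the channel states and outcomes up to time $k-1$, and possibly from independent randomness.

*Definition 1.* The system (3) is *mean square stabilizable* if there are gains $K_1,\dots,K_N$ such that $u_k=K_{\theta_{k-1}}x_k$ gives $\mathbb E\|x_k\|^2\to0$ for all $(x_0,\theta_{-1})$.

Adding independent white noise, as in [1], leads to the same notion [4, Ch. 3].

**Bilinear conditions.** The criterion stated in [1, Thm. 2] asks for matrices $V_{1ij}\succ0$, $V_{2ij}$, $V_{3ij}\succeq0$ and $L_i$ such that, for all $i,j$,

$$\begin{gathered}
p_{ij}\sum_\ell\Big(AV_{1\ell i}A^*+\hat\nu_i\big(AV_{2\ell i}B^*+BV_{2\ell i}^*A^*+BV_{3\ell i}B^*\big)\Big)\prec V_{1ij},\\
\begin{bmatrix}V_{1ij}&V_{2ij}\\V_{2ij}^*&L_iV_{2ij}\end{bmatrix}\succeq0,\qquad V_{3ij}\succeq L_iV_{2ij}.
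\end{gathered}\tag{4}$$

Its sufficiency proof uses the identity $V_{2ij}=V_{1ij}L_i^*$, which (4) does not imply.

## IV. STABILIZABILITY ANALYSIS

The first two statements hold for every plant and every channel of Section II.

**Proposition 1.** *The following are equivalent.*

*(a) The system (3) is mean square stabilizable.*

*(b) For each $(x_0,\theta_{-1})$, some causal controller gives $\mathbb E\|x_k\|^2\to0$.*

*(c) There are $S_j\succ0$ and $H_j\succ0$ such that, for all $j$,*

$$A\sum_i\big(p^0_{ij}S_i+p^1_{ij}H_i\big)A^*\prec S_j\prec H_j+BB^*. \tag{5}$$

*(d) There are no $X_i\succeq0$, not all zero, and $Y_i\succeq0$ such that, for all $i$,*

$$Y_iB=0,\quad X_i\preceq Y_i+\sum_jp^0_{ij}A^*X_jA,\quad Y_i\preceq\sum_jp^1_{ij}A^*X_jA. \tag{6}$$

*Proof:* See Appendix.

For real plants, taking real parts in (5) leads to real gains. Condition (d) simplifies when the system is sampled at the delivery times, a viewpoint also used in [8].

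**Proposition 2.** *Mean square stabilizability requires $\rho(A)^2\rho(P_0)<1$. Under this inequality, it fails if and only if there are $Y_i\succeq0$, not all zero, with*

$$Y_iB=0,\qquad Y_i\preceq\sum_{t\ge1}\sum_j(P_1P_0^{t-1})_{ij}A^{*t}Y_jA^t\quad\text{for all }i. \tag{7}$$

*For a renewal channel, such a family exists if and only if there is a single matrix $Y$ with*

$$0\ne Y\succeq0,\qquad YB=0,\qquad Y\preceq\sum_{t\ge1}f_tA^{*t}YA^t. \tag{8}$$

*Proof:* See Appendix.

We call a solution of (8) an *obstruction*.

**Closed-form test.** Let $B=b$ be a column. Let $(A_u,b_u)$ be the pair induced on the quotient of $\mathbb C^n$ by the generalized eigenspaces with $|\lambda|\le1$, and let $C_u$ be the quotient map. Thus $C_uA=A_uC_u$ and $b_u=C_ub$.

**Theorem 1.** *A single-input system (3) over a renewal channel is mean square stabilizable if and only if the following three conditions hold.*

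*(i) $(A,b)$ is a stabilizable pair and $\rho(A)^2\rho(P_0)<1$.*

*(ii) $F(\bar\lambda\zeta)\ne1$ for all distinct eigenvalues $\lambda,\zeta$ of $A$ with $|\lambda|=1\le|\zeta|$.*

*(iii) The linear equation*

$$\sum_{t\ge1}f_tA_u^tHA_u^{*t}-H=b_ub_u^* \tag{9}$$

*has a solution $H\succ0$. This condition is void if $\rho(A)\le1$.*

*In that case (9) has exactly one solution, and a mode-independent gain stabilizes the system. If $A$ has no eigenvalue on the unit circle, one such gain is*

$$K=-\frac{b_u^*H^{-1}A_uC_u}{b_u^*H^{-1}b_u}, \tag{10}$$

*read as $K=0$ when $\rho(A)<1$.*

*Proof:* See Appendix.

Suppose (i) holds and the eigenvalues $\lambda_1,\dots,\lambda_d$ of $A_u$ are simple. We may take $A_u$ diagonal and $b_u=(1,\dots,1)^\top$. By (1), condition (iii) then says that the following Pick-type matrix has finite entries and is positive definite:

$$\left[-\frac{\det(I-\lambda_i\bar\lambda_jP_0)}{\det(I-\lambda_i\bar\lambda_jP)}\right]_{i,j=1}^d\succ0. \tag{11}$$

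By Proposition 1, a system that fails the test cannot be stabilized by nonlinear or history-dependent control either.

**Theorem 2.** *Consider two-state Markov loss and a stabilizable pair $(A,b)$ with no eigenvalue on the unit circle. Then*

$$M^2\sup_{m\ge1}\varepsilon_m<1\ \Longrightarrow\ \text{mean square stabilizability}\ \Longrightarrow\ M^2\inf_{m\ge1}\varepsilon_m<1 .$$

*Both constants are best possible: a controllable single-input plant with characteristic polynomial $z^m-M$, $M>1$, is mean square stabilizable if and only if $M^2\varepsilon_m<1$.*

*Proof:* See Appendix.

For bursty losses, that is $\mu>0$, the infimum is $\varepsilon$. Among these plants, the Bernoulli abstraction with the same average rate therefore never rejects a stabilizable one, but it accepts some that are not stabilizable.

**Mode-independent control.** A Bernoulli model of a monotone channel becomes safe when its loss rate is set to $\rho(P_0)$. The proof combines a comparison at the worst conditional loss probability, as in [9], with the classical preservation of the likelihood ratio order by totally positive kernels [11].

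**Theorem 3.** *Let the channel be monotone. If $(A,B)$ is mean square stabilizable under independent losses of probability $\rho(P_0)$, then a mode-independent gain stabilizes (3). No smaller loss probability has this property for all plants.*

*In particular, for a stabilizable pair $(A,b)$ the condition $\rho(P_0)M^2<1$ is sufficient. It is also necessary if $A$ has at most one eigenvalue of modulus greater than one, counted with multiplicity.*

*Proof:* See Appendix.

The pendulum of [1] has one such eigenvalue, about $1.058$. Over any monotone channel, its stabilizability thus reduces to one scalar inequality.

**Limits of closed forms.** Fix a single-input plant and the $\hat\nu_j$. On renewal channels, Theorem 1 is a Boolean combination of sign conditions on polynomials of degree $O(n^3N)$ in the $p_{ij}$. Indeed, the inequality in (i) says that the leading minors of $I-\rho(A)^2P_0$ are positive, and (ii) says that certain determinants do not vanish. For (iii), clear the denominator of (1) and apply Cramer's rule and Sylvester's criterion. Without either hypothesis, no polynomial degree bound holds.

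**Theorem 4.** *For each $L\ge1$ there are a real plant and a family of channels, with fixed $\hat\nu_j$ and with $p_{ij}$ affine in $(v,w)\in(0,2)^2$, that have the following property. Every description of the stabilizable parameters $(v,w)$ by a finite Boolean combination of polynomial sign conditions uses a polynomial of degree greater than $2^{L-1}$. The example can be chosen in either of two ways:*

*(a) with one fixed single-input plant of order two, and $N=O(L)$;*

*(b) with renewal channels, a multi-input plant, and $n,N=O(L^3)$.*

*Proof:* See Appendix.

## V. NUMERICAL EXAMPLES

**The moduli of the eigenvalues do not decide.** Take two-state Markov loss with $p=1/4$ and $q=1/2$. Take a controllable single-input plant with characteristic polynomial $z^2-\sigma z+3/2$, where $\sigma$ is real and $\sigma^2<6$. Its eigenvalues are $\lambda=\sqrt{3/2}\,e^{\mathrm i\omega}$ and $\bar\lambda$. For every such $\sigma$,

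$$\varepsilon M^2=\rho(A)^2\rho(P_0)=3/4<1 .$$

Condition (11) reads $|F(\lambda^2)-1|>F(3/2)-1=5/4$. With $y=\cos2\omega$, formula (2) reduces this to $(y-1)(y-9/16)>0$. Since $y<1$ and $\sigma^2=3(1+y)$, the system is mean square stabilizable exactly when $\sigma^2<75/16$.

**The inequalities (4) are not sufficient.** Let

$$A=\begin{bmatrix}0&2\\-2&2\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix},\qquad c=\begin{bmatrix}1&0\end{bmatrix}, \tag{12}$$

$$P=\begin{bmatrix}1/2&1/2&0\\0&0&1\\1/2&1/2&0\end{bmatrix},\qquad(\hat\nu_1,\hat\nu_2,\hat\nu_3)=(1,1,0).$$

This is an ergodic renewal channel with $\rho(P_0)=0$ and $f_1=f_2=1/2$. The matrix $Y=c^*c$ is an obstruction, because $Yb=0$ and

$$\tfrac12A^*YA+\tfrac12A^{*2}YA^2-Y=\begin{bmatrix}7&-8\\-8&10\end{bmatrix}\succ0 .$$

Hence the system is not mean square stabilizable.

Nevertheless, (4) is feasible. Put $K_1=[2\;\;{-2}]$, $K_2=[2\;\;0]$, $K_3=0$ and $A_i=A+bK_i$. Then $A_3A_2=2A_1$ and $A_1^2=0$, so every sufficiently long product along a path of the chain vanishes. The positive operator $\mathcal L_{ij}(V)=p_{ij}\sum_\ell A_iV_{\ell i}A_i^*$ is therefore nilpotent. Summing its powers on the family of identity matrices gives $V_{1ij}\succ0$ with $\mathcal L_{ij}(V_1)\prec V_{1ij}$.

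After a small perturbation of $V_1$, the vectors $V_{1i1}K_1^*$ and $V_{1i2}K_2^*$ are linearly independent for each $i$. Set $V_{2ij}=V_{1ij}K_j^*$ and $V_{3ij}=K_jV_{1ij}K_j^*$. By independence, there is $L_i$ with $L_iV_{2ij}=V_{3ij}$ for $j=1,2$. For $j=3$ both sides vanish. All of (4) now holds. The example works because (4) admits gains that depend on the *current* channel state.

## APPENDIX

### A. Proof of Proposition 1

*(c)⇒(a).* Put

$$\Pi_i=I-B(B^*H_i^{-1}B)^\dagger B^*H_i^{-1},\qquad K_i=-(B^*H_i^{-1}B)^\dagger B^*H_i^{-1}A .$$

Then $A+BK_i=\Pi_iA$ and $\Pi_iB=0$, and $H_i^{-1/2}\Pi_iH_i^{1/2}$ is an orthogonal projection. Hence $\Pi_iS_i\Pi_i^*\preceq\Pi_iH_i\Pi_i^*\preceq H_i$.

Let $z_k=Ax_k$. The moments $Z_j=\mathbb E(z_kz_k^*\mathbf 1_{\{\theta_{k-1}=j\}})$ evolve by the positive operator

$$\mathcal L_j(Z)=A\sum_i\big(p^0_{ij}Z_i+p^1_{ij}\Pi_iZ_i\Pi_i^*\big)A^* .$$

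By (5), $\mathcal L_j(S)\preceq\gamma S_j$ for some $\gamma<1$ and all $j$. So $\mathbb E\|z_k\|^2\to0$. Since $x_{k+1}$ equals $z_k$ or $\Pi_{\theta_{k-1}}z_k$, (a) follows.

*(a)⇒(b)* is immediate.

*(b)⇒(d).* Suppose (6) has a solution as in (d). Under any causal controller, put $W_k=z_k^*X_{\theta_{k-1}}z_k\ge0$. Condition on the past and on $u_k=u$, with $z_k=z$ and $\theta_{k-1}=i$. The conditional mean of $W_{k+1}$ is

$$\sum_jp^0_{ij}z^*A^*X_jAz+\sum_jp^1_{ij}(z+Bu)^*A^*X_jA(z+Bu).$$

The second sum is at least $(z+Bu)^*Y_i(z+Bu)=z^*Y_iz$, so the total is at least $W_k$. Thus $\mathbb EW_k\ge W_0$ for all $k$. Some $A^*X_iA$ is nonzero, since otherwise (6) forces all $Y_i$, and then all $X_i$, to vanish. So some initial condition has $W_0>0$, contradicting (b).

*(d)⇒(c).* Consider the real subspace of tuples

$$\Big(S_j-A\sum_i(p^0_{ij}S_i+p^1_{ij}H_i)A^*,\ \ H_j+aBB^*-S_j,\ \ S_j,\ \ H_j\Big)_{j=1}^N,$$

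where $S_j,H_j$ are Hermitian and $a\in\mathbb R$. If it contains a positive definite tuple, increase $a$ until it is positive and divide by $a$. This gives (5).

Otherwise the subspace is orthogonal to a nonzero positive semidefinite tuple $(X_j,Y_j,U_j,V_j)_j$. The coefficient of $a$ gives $Y_jB=0$. The coefficients of $S_i$ and $H_i$ give

$$X_i+U_i=Y_i+\sum_jp^0_{ij}A^*X_jA,\qquad Y_i+V_i=\sum_jp^1_{ij}A^*X_jA .$$

If all $X_i$ vanished, so would the whole tuple. Hence (d) fails. ∎

### B. Proof of Proposition 2

Let $\ell A=\lambda\ell$ with $\ell\ne0$ and $|\lambda|=\rho(A)$. Let $P_0\xi=\rho(P_0)\xi$ with $0\ne\xi\ge0$. If $\rho(A)^2\rho(P_0)\ge1$, then $X_i=\xi_i\ell^*\ell$ and $Y_i=0$ solve (6). This proves the first claim.

Now assume $\rho(A)^2\rho(P_0)<1$. This number is the spectral radius of the positive operator $\mathcal Q_i(X)=\sum_jp^0_{ij}A^*X_jA$. A solution of (6) therefore satisfies $X\preceq\sum_{t\ge0}\mathcal Q^t(Y)$ componentwise. So the $Y_i$ are not all zero, and the last inequality of (6) gives (7). Conversely, if (7) holds, then $X=\sum_{t\ge0}\mathcal Q^t(Y)$ solves (6).

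Let $P_1=\alpha\beta$. If $Y$ solves (8), then $Y_i=\alpha_iY$ solves (7). Conversely, (7) says that $Y_i\preceq\alpha_iW$, where

$$W=\sum_{t\ge1}\sum_j(\beta P_0^{t-1})_jA^{*t}Y_jA^t .$$

The Schur complement $Y=W-WB(B^*WB)^\dagger B^*W$ satisfies $YB=0$ and $x^*Yx=\min_u(x+Bu)^*W(x+Bu)$. Since $Y_iB=0$, it follows that $Y_i\preceq\alpha_iY$. Hence $Y\ne0$ and $Y\preceq W\preceq\sum_tf_tA^{*t}YA^t$. ∎

### C. Proof of Theorem 1

For the pair under discussion, write

$$\Phi(H)=\sum_tf_tA^tHA^{*t},\qquad\Phi^*(Y)=\sum_tf_tA^{*t}YA^t .$$

We have $|F(z)|<1$ for $|z|<1$, $F(1)=1$ and $F'(1)>0$. Also $F(z)>1$ for real $z>1$ in the disc of convergence. If $Av=\lambda v$, then

$$v^*(\Phi^*(Y)-Y)v=(F(|\lambda|^2)-1)\,v^*Yv. \tag{13}$$

*Step 1: necessity of (i) and (ii), and uniqueness.* Assume mean square stabilizability. By Proposition 2, $\rho(A)^2\rho(P_0)<1$ and there is no obstruction. A left eigenvector $\ell$ with $|\lambda|\ge1$ and $\ell b=0$ would give the obstruction $\ell^*\ell$. So (i) holds.

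Let $\lambda\ne\zeta$ be eigenvalues of modulus at least one, with left eigenvectors normalized by $\ell_1b=\ell_2b=1$. Suppose $F(\bar\lambda\zeta)=1$, and put $Y=(\ell_1-\ell_2)^*(\ell_1-\ell_2)\neq0$. Then $Yb=0$, and the cross terms cancel:

$$\Phi^*(Y)-Y=(F(|\lambda|^2)-1)\ell_1^*\ell_1+(F(|\zeta|^2)-1)\ell_2^*\ell_2\succeq0 .$$

So $Y$ is an obstruction, which is impossible. This proves (ii).

The operator on the left of (9) has eigenvalues $F(\bar\lambda\zeta)-1$, where $\lambda,\zeta$ range over the spectrum of $A_u$. They are nonzero for $\lambda\ne\zeta$ by the preceding argument, and positive for $\lambda=\zeta$. So (9) has exactly one solution.

*Step 2: a Riccati solution.* An obstruction $Y$ for $(A_u,b_u)$ would give the obstruction $C_u^*YC_u$ for $(A,b)$. In Steps 2 and 3 we may therefore assume $(A,b)=(A_u,b_u)$. By (i), this pair is controllable.

For $X\succ0$ put

$$\Psi(X)=(X^{-1}+bb^*)^{-1}=X-\frac{Xbb^*X}{1+b^*Xb}.$$

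The map $\Psi$ is order preserving, with $\Psi(X)\preceq X$ and $b^*\Psi(X)b<1$.

The matrix $Y_0=\sum_{t\ge1}(A^{-t})^*A^{-t}\succ0$ satisfies $A^*Y_0A=Y_0+I\succeq(1+\delta)Y_0$ for some $\delta>0$. Hence $\Phi^*(Y_0)\succeq(1+\delta)Y_0$. Scale $Y_0$ down until $bb^*\preceq\frac\delta{1+\delta}Y_0^{-1}$. Then $\Psi(\Phi^*(Y_0))\succeq Y_0$, so the sequence $Y_{k+1}=\Psi(\Phi^*(Y_k))$ is nondecreasing. For $k\ge1$,

$$Y_k\preceq Y_{k+1}\preceq\Phi^*(Y_k),\qquad b^*Y_kb<1 .$$

If the sequence were unbounded, a limit point of $Y_k/\operatorname{trace}Y_k$ would be an obstruction. It therefore converges to some $Y\succ0$ with $Y=\Psi(\Phi^*(Y))$. In particular, there is a row vector $g$ with

$$\Phi^*(Y)-Y=g^*g. \tag{14}$$

*Step 3: transposition.* By (13) and (14), $gv\ne0$ for every eigenvector $v$ of $A$. Thus $(A^\top,g^\top)$ and $(A,b)$ are controllable single-input pairs with the same characteristic polynomial. They have the same companion form, so there is an invertible $T$ with $TA^\top=AT$ and $Tg^\top=b$. Transposing (14) gives

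$$\sum_tf_t(A^\top)^tY^\top(A^\top)^{*t}-Y^\top=g^\top(g^\top)^* .$$

Multiply by $T$ on the left and by $T^*$ on the right. This shows that $H=TY^\top T^*\succ0$ solves (9), so (iii) is necessary.

*Step 4: sufficiency.* Assume (i)–(iii), and suppose that $Y$ is an obstruction. Factor out the largest $A$-invariant subspace contained in $\ker Y$. This gives a stabilizable pair $(\tilde A,\tilde b)$ of positive dimension, with an obstruction $\tilde Y$ whose kernel contains no eigenvector of $\tilde A$. Put $Z=\Phi^*(\tilde Y)-\tilde Y\succeq0$.

We first show that every eigenvalue of $\tilde A$ has modulus greater than one. Let $\tilde Av=\lambda v$ with $v\ne0$ and $|\lambda|\le1$. Since $v^*\tilde Yv>0$, identity (13) forces $|\lambda|=1$ and $v^*Z=0$. The nonzero row $\ell=v^*\tilde Y$ thus satisfies

$$\ell\big(F(\bar\lambda\tilde A)-I\big)=0,\qquad\ell\tilde b=0 .$$

Write $F(\bar\lambda z)-1=(z-\lambda)h(z)$. By (i), $h$ is analytic on a disc containing the spectrum of $\tilde A$. It is nonzero at $\lambda$ because $F'(1)>0$. It is nonzero at the other eigenvalues by (ii) and by the bound $|F|<1$ in the open unit disc. So $h(\tilde A)$ is invertible, and $\ell\tilde A=\lambda\ell$. Together with $\ell\tilde b=0$, this contradicts the stabilizability of the pair.

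It follows that the quotient map has the form $DC_u$ with $D$ surjective. Then $\tilde H=DHD^*\succ0$ satisfies $\Phi(\tilde H)-\tilde H=\tilde b\tilde b^*$, and

$$\operatorname{trace}(\tilde HZ)=\operatorname{trace}\big((\Phi(\tilde H)-\tilde H)\tilde Y\big)=\tilde b^*\tilde Y\tilde b=0 .$$

Hence $Z=0$. But (13) gives $v^*Zv>0$ for each eigenvector $v$ of $\tilde A$. So no obstruction exists, and Proposition 2 gives mean square stabilizability.

*Step 5: the gain.* First let $(A,b)=(A_u,b_u)$. Put $\kappa=b^*H^{-1}b$ and $\Pi=I-bb^*H^{-1}/\kappa$, so that $A+bK=\Pi A$ and $\Pi b=0$. The second moments of the states just after successive deliveries evolve by $\mathcal L(X)=\Pi\Phi(X)\Pi^*$. By (9),

$$\mathcal L(H)=\Pi H\Pi^*=H-bb^*/\kappa .$$

Choose $0\ne Y\succeq0$ with $\mathcal L^*(Y)=\rho(\mathcal L)Y$. Then

$$\rho(\mathcal L)\operatorname{trace}(YH)=\operatorname{trace}(YH)-b^*Yb/\kappa .$$

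If $\rho(\mathcal L)\ge1$, this forces $\rho(\mathcal L)=1$ and $Yb=0$. Then $\Pi^*Y\Pi=Y$ and $\Phi^*(Y)=Y$, so $Y$ is an obstruction. Hence $\rho(\mathcal L)<1$, and the second moments after deliveries are summable.

The plant runs in open loop between deliveries and before the first one. Since $\sum_s\|P_0^s\|\|A^s\|^2<\infty$, the expected sum of $\|x_k\|^2$ over each such interval is at most a fixed multiple of the second moment at its start. Therefore $\sum_k\mathbb E\|x_k\|^2<\infty$.

If $A$ also has eigenvalues in the open unit disc, the corresponding stable subsystem is driven by an input of finite expected energy. Its state therefore also tends to zero in mean square.

Finally, let $A$ have eigenvalues on the unit circle. The inequalities (5) are strict. So for $\gamma<1$ close to one, $(A/\gamma,b)$ is mean square stabilizable and has no such eigenvalue. If $K$ is its gain (10), then $\gamma K$ stabilizes $(A,b)$. ∎

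### D. Proof of Theorem 2

The case $\rho(A)<1$ is trivial. By Theorem 1 we may otherwise assume $(A,b)=(A_u,b_u)$, so that $\rho(A)\le M$. Put

$$\mathcal A(X)=AXA^*,\qquad G=\sum_{t\ge1}\mathcal A^{-t}(bb^*)\succ0 .$$

Then $\mathcal AG=G+bb^*$, and taking determinants gives $M^2=1+b^*G^{-1}b$. So for $a\ge0$,

$$G-a\mathcal AG\succ0\iff aM^2<1. \tag{15}$$

Here $\rho(P_0)=\varepsilon_1$. When $\varepsilon_1\rho(A)^2<1$, formula (2) shows that (9) is equivalent to

$$H-\mu\mathcal AH=G-\varepsilon_1\mathcal AG. \tag{16}$$

*Case $\mu\ge0$.* The supremum is $\varepsilon_1\ge\mu$ and the infimum is $\varepsilon$. If $\varepsilon_1M^2<1$, then (i) holds and $H=\sum_{t\ge0}\mu^t\mathcal A^t(G-\varepsilon_1\mathcal AG)\succ0$ solves (16). Conversely, stabilizability gives $\mu\rho(A)^2<1$. The partial fractions in (2) then give

$$0\prec H=(1-\varepsilon)G-\varepsilon\sum_{t\ge0}\mu^t\mathcal A^t(bb^*)\preceq G-\varepsilon\mathcal AG .$$

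So $\varepsilon M^2<1$ by (15).

*Case $\mu<0$.* The infimum is $\varepsilon_1$, and the supremum is $\varepsilon_2=\varepsilon_1-\mu+\mu\varepsilon_1\ge\max(\varepsilon_1,|\mu|)$. Stabilizability makes the left side of (16) positive definite, so $\varepsilon_1M^2<1$.

Conversely, let $\varepsilon_2M^2<1$. Then (i) holds and $|\mu|\rho(A)^2<1$, so (16) has a unique solution, which is Hermitian. Apply $I+\mu\mathcal A$ to (16) and use $\mathcal A^2G\succeq\mathcal AG$:

$$H-\mu^2\mathcal A^2H=G-(\varepsilon_1-\mu)\mathcal AG-\mu\varepsilon_1\mathcal A^2G\succeq G-\varepsilon_2\mathcal AG\succ0 .$$

Summing the Neumann series gives $H\succ0$.

*Sharpness.* In companion form, the plant with polynomial $z^m-M$ is $y_{k+m}=My_k+\nu_ku_k$. The event $\nu_0=\nu_m=\dots=\nu_{(l-1)m}=0$ has probability $\Pr(\nu_0=0)\varepsilon_m^{l-1}$. On it, $y_{lm}=M^ly_0$ under every controller. So $M^2\varepsilon_m<1$ is necessary. The feedback $u_k=-My_k$ gives $y_{k+m}=M(1-\nu_k)y_k$, so it is also sufficient. ∎

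### E. Proof of Theorem 3

Put $\varrho=\rho(P_0)$. The case $P_0=0$ is trivial, so assume $\hat\nu_N<1$. For $N>1$, the minor inequalities $p_{N-1,j}p_{NN}\ge p_{N-1,N}p_{Nj}$ force $p_{NN}>0$. Hence $\varrho>0$.

By hypothesis and the Lyapunov theorem [4, Ch. 3], there are $X\succ0$, $K$ and $\gamma<1$ such that

$$aA^*XA+(1-a)(A+BK)^*X(A+BK)\preceq\gamma X \tag{17}$$

for $a=\varrho$. Replace $K$ by the minimizer $-(B^*XB)^\dagger B^*XA$. Then also $(A+BK)^*X(A+BK)\preceq A^*XA$, so (17) holds for all $a\in[0,\varrho]$.

For nonnegative rows, write $\xi\le_{\rm lr}\eta$ if $\xi_i\eta_j\ge\xi_j\eta_i$ whenever $i<j$. By the Cauchy–Binet formula, this relation is preserved when both rows are multiplied by $P$.

Let $\eta$ be a probability row with $\eta P_0=\varrho\eta$. For $i<j$ we have $\hat\nu_i(1-\hat\nu_j)\ge\hat\nu_j(1-\hat\nu_i)$. Comparing $\xi P_0$ and $\xi P_1$ with $\eta P_0$ therefore gives

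$$\xi\le_{\rm lr}\eta\ \Longrightarrow\ \xi P_0\le_{\rm lr}\eta\ \text{ and }\ \xi P_1\le_{\rm lr}\eta. \tag{18}$$

If $\xi\le_{\rm lr}\eta$ is a probability row, then with $\tilde\xi=\xi P$ and $\tilde\eta=\eta P$,

$$\varrho-\xi P_0\mathbf 1=\sum_{i<j}(\tilde\xi_i\tilde\eta_j-\tilde\xi_j\tilde\eta_i)(\hat\nu_i-\hat\nu_j)\ge0. \tag{19}$$

If $\eta_i>0$ and $i<N$, then $\hat\nu_{i+1}\le\hat\nu_i<1$, and so $\varrho\eta_{i+1}\ge\eta_ip_{i,i+1}(1-\hat\nu_{i+1})>0$. The zeros of $\eta$ thus form an initial segment. Replacing them by ones and normalizing gives a strictly positive law $\xi\le_{\rm lr}\eta$.

Draw $\theta_{-1}$ from $\xi$ and apply $u_k=Kx_k$. By (18), the conditional law of $\theta_{k-1}$ given $\nu_0,\dots,\nu_{k-1}$ is $\le_{\rm lr}\eta$. By (19), the conditional probability of a loss at time $k$ is at most $\varrho$. Since $x_k$ is determined by $x_0$ and these outcomes, (17) gives

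$$\mathbb E(x_k^*Xx_k)\le\gamma^kx_0^*Xx_0 .$$

As $\xi$ has full support, the loop is stable from every initial channel state.

The scalar plant with $|A|^2=1/\varrho$ and $B=1$ is stabilizable under independent losses of any probability below $\varrho$. By Proposition 2, it is not stabilizable over the channel.

For independent losses, condition (ii) of Theorem 1 always holds, and (15)–(16) with $\mu=0$ recover the criterion $\varrho M^2<1$ of [2], [3]. This proves the single-input sufficiency. If at most one eigenvalue has modulus greater than one, then $M=\max(1,\rho(A))$, and necessity follows from Proposition 2. ∎

### F. Proof of Theorem 4

We encode Newton's iteration for $\sqrt v$, whose degree doubles at each step.

*A monotone map.* For $a,a'\ge0$, let $a:a'=aa'/(a+a')$ be the parallel sum, with $0:0=0$. Take nonnegative variables $a_0,\dots,a_L,h_0,\dots,h_L$, called *nodes*, and list them as $s=(s_0,\dots,s_r)$ with $r=2L+1$. Let $s\le T(s)$ denote the system

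$$a_0\le vh_0,\qquad a_{l+1}\le\tfrac12a_l+\tfrac12h_l,\qquad h_{l+1}\le(2a_l):(2h_l),\qquad h_0\le wa_L,$$

where $0\le l<L$. Let $R(v)$ be the value of $a_L$ when $h_0=1$ and all inequalities but the last are equalities. The map $T$ is monotone and homogeneous. So $s\le T(s)$ has a nonzero solution $s\ge0$ if and only if $wR(v)\ge1$.

Under these equalities, $a_lh_l=v$ and $a_{l+1}=(a_l+v/a_l)/2$. By induction, $R=U/V$, where the polynomials $U,V$ are defined by

$$U(v)\pm\sqrt v\,V(v)=(1\pm\sqrt v)^{2^L}.$$

Here $\deg U=2^{L-1}$. The two polynomials are coprime, because $U^2-vV^2=(1-v)^{2^L}$ and $U(1)\ne0$.

The boundary of $\{wR(v)<1\}$ contains an arc through $(1,1)$. In any description by finitely many sign conditions, some nonzero polynomial vanishes at infinitely many points of this arc. It then vanishes identically under the substitution $w=V(v)/U(v)$. By Gauss's lemma it is divisible by $wU(v)-V(v)$, so its degree exceeds $2^{L-1}$.

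It remains to construct systems that fail to be stabilizable exactly when $s\le T(s)$ has a nonzero solution $s\ge0$.

*Encoding the map.* Use $A,b,c$ from (12), for which $A^3=-8I$. For $x=(1,y)^\top$,

$$4^{-t}|cA^tx|^2=|y|^2,\ \ |1-y|^2,\ \ 1\qquad\text{for }t\equiv1,\ 2,\ 0\pmod3\text{, respectively}.$$

To each term $\kappa s_j$ occurring in $T_i$, attach an *edge* $(i,j,t,\kappa)$. Take $t=3$ for a linear term, and $t=4$ and $t=2$ for the two arguments of a parallel sum. Every edge has $i\ne j$ and $0<\kappa\le2$, and no ordered pair $(i,j)$ occurs twice. Since $\min_y(a|y|^2+a'|1-y|^2)=a:a'$, we have for $s\ge0$

$$s_i\le T_i(s)\iff s_ic^*c\preceq\sum_{\text{edges from }i}\kappa4^{-t}s_jA^{*t}c^*cA^t. \tag{20}$$

The right side depends on each $t$ only modulo 3.

*(a)* Take one channel state for each node and one further state $\infty$, all with $\hat\nu=0$. A *path of length $t$* between two of these states consists of $t-1$ new states, traversed deterministically. The first new state has $\hat\nu=1$ and the others have $\hat\nu=0$.

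Realize each edge by a path of length $t$ from $i$ to $j$, entered with probability $\kappa4^{-t}$. Split the remaining probability at each node equally between paths of lengths 2 and 3 to $\infty$. From $\infty$, take paths of length 4 to all nodes, with equal probabilities. The chain is irreducible and has cycles of lengths 6 and 7, so it is ergodic. It has $O(L)$ states, and $P_0$ is nilpotent.

In (7), the condition $Y_ib=0$ gives $Y_i=s_ic^*c$. At the new states the row of $P_1$ vanishes, so $s_i=0$ there. At $\infty$ only $t=4$ contributes, and the choice $y=0$ gives $s_\infty=0$. At the nodes, (7) is (20). Proposition 2 proves (a).

*(b)* Put $\phi_i=i+2(r+1)i^2$ for $0\le i\le r$, and $J=3\phi_r+1$. For $i\ne j$, the difference $\phi_j-\phi_i$ determines $j-i$ by reduction modulo $2(r+1)$, and then determines $j+i$. These differences lie in $[-\phi_r,\phi_r]$, so they are distinct and nonzero modulo $J$.

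Since $J$ is coprime to 3, we can replace the length $t$ of each edge by the number $t'\in\{2,\dots,3J+1\}$ with

$$t'\equiv t\pmod3,\qquad t'\equiv\phi_j-\phi_i\pmod J .$$

Set $f_{t'}=\kappa4^{-t'}$. These masses sum to at most $1/6$. Split the remaining mass equally between $\phi_r+1$ and $\phi_r+2$, neither of which is congruent modulo $J$ to any $\phi_j-\phi_i$.

Realize $f$ by a countdown chain. Its only delivering state is $0$, which has $\hat\nu=1$ and jumps to $t-1$ with probability $f_t$. Every positive state decreases by one. This is an ergodic renewal channel with $O(L^3)$ states and nilpotent $P_0$.

The plant has one copy of $\mathbb C^2$ for each $\phi\in\mathbb Z/J\mathbb Z$. Its state matrix sends copy $\phi$ to copy $\phi+1$ by $A$. Its input matrix is block diagonal, with block $b$ at each $\phi_i$ and block $I_2$ elsewhere.

An obstruction has diagonal blocks $s_ic^*c$ at the $\phi_i$ and zero diagonal blocks elsewhere, with $0\ne s\ge0$. By the choice of lengths, the diagonal block of (8) at $\phi_i$ is (20). Conversely, a nonzero solution of $s\le T(s)$ defines a block diagonal obstruction. Proposition 2 proves (b). ∎
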